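# Quantum channel tomography: optimal bounds with access to the missing inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum channel with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$ is the restriction of a channel on $D=rd_2$ input dimensions whose Stinespring isometry is unitary. The larger channel can be learned with Heisenberg scaling $1/\varepsilon$. Chen and Oufkir [CO26] proved that the restriction cannot, in diamond norm, even if only one input dimension is missing. We ask how much a learner must use the $\alpha=D-d_1$ missing inputs to recover Heisenberg scaling.

We answer this question for every dilation rate $\tau=D/d_1>1$. If the learner may put total query weight $w$ on the missing inputs, the query complexity is

$$\Theta\!\left(\frac{d_1D}{\varepsilon}\min\Big\{\sqrt\tau,\frac1\varepsilon\Big\}+\frac{\gamma\, d_1D}{\varepsilon^2\,\big(1+w/(\alpha D)\big)}\right),$$

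where

- $\gamma=1$ for diamond norm error $\varepsilon$,
- $\gamma=\min\{1,\ \tau-1,\ (\tau-1)^2d_2^2\}$ for Choi trace norm error $\varepsilon$.

The known bounds are the case $w=0$. Thus the abrupt Heisenberg-to-classical transition is the endpoint of a continuous tradeoff. At the other endpoint, a learner who can prepare the environment, without ever measuring it, attains Heisenberg scaling at an optimal overhead of $\sqrt\tau$.

## 1 Introduction

In *quantum channel tomography*, a learner queries an unknown channel $\mathcal E$ and must describe it to within error $\varepsilon$. Let $\mathcal E$ have input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$, and write

$$D=rd_2,\qquad \alpha=D-d_1,\qquad \tau=D/d_1 .$$

In diamond norm, the query complexity has two regimes.

- If $\tau=1$, it is $\Theta(d_1D/\varepsilon)$ [HKOT23, CGO+26, HLY26]. This is *Heisenberg scaling*.
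- If $\tau>1$, it is $\Theta(d_1D/\varepsilon^2)$ [MB26, CGO+26, CO26]. This is *classical scaling*, and by [CO26] it already applies when $\alpha=1$.

The two regimes are closely related. A Stinespring isometry $V:\mathbb C^{d_1}\to\mathbb C^{d_2}\otimes\mathbb C^r$ of $\mathcal E$ consists of $d_1$ columns of a $D\times D$ unitary $U$. Applying $U$ and discarding the environment gives a channel $\widetilde{\mathcal E}$ with dilation rate $1$, which we call a *completion* of $\mathcal E$. The channel $\mathcal E$ is what remains when $\alpha$ input dimensions of $\widetilde{\mathcal E}$ are forbidden. We call these the *missing inputs*.

In a device, the missing inputs are those in which the environment does not start in its usual state, or a leakage level is occupied, or an unused port is lit. One may be able to prepare them at some cost.

Seen this way, [CO26] says that forbidding a single input makes the *other* inputs quadratically harder to learn. This suggests rationing the missing inputs instead of forbidding them.

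**Question 1.1.** How much must a learner use the missing inputs in order to recover Heisenberg scaling?

### 1.1 Our results

The learner queries $\widetilde{\mathcal E}$ and has to learn only $\mathcal E$. Its *weight* is the probability that the query register lies in the missing subspace, summed over all queries (Definition 2.1). Weight zero is ordinary tomography.

We assume $d_1,d_2\ge2$, $r\le d_1d_2$ and $\tau>1$. The success probability is $2/3$, and $\varepsilon$ is below a universal constant. All implied constants are universal.

**Theorem 1.2** (Diamond norm, Theorems 3.3 and 6.1 restated). *For every $w\ge0$, tomography to diamond norm error $\varepsilon$ with weight at most $w$ has query complexity*

$$\Theta\!\left(\frac{d_1D}{\varepsilon}\min\Big\{\sqrt\tau,\frac1\varepsilon\Big\}+\frac{d_1D}{\varepsilon^2\,(1+w/(\alpha D))}\right).$$

The upper bound uses parallel queries and never sees the environment output. The lower bound holds for adaptive algorithms that do receive it.

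Near the boundary, every exponent between the Heisenberg and classical ones occurs.

**Corollary 1.3** (Near-boundary tradeoff). *Let $1<\tau\le2$ and $0\le\beta\le1$. With weight $w=\alpha d_1/\varepsilon^{\beta}$, the diamond norm query complexity is $\Theta(d_1^2/\varepsilon^{2-\beta})$.*

So weight up to $\alpha d_1$ saves only a constant factor. After that, the number of queries is inversely proportional to the weight. Heisenberg scaling returns when the missing inputs receive their proportional share of the queries, about $\alpha/D$.

**Corollary 1.4** (Free preparation of the environment). *With unrestricted weight, the diamond norm query complexity is*

$$\Theta\!\left(\frac{rd_1d_2}{\varepsilon}\min\Big\{\sqrt\tau,\frac1\varepsilon\Big\}\right).$$

For comparison, ignoring the missing inputs costs $\Theta(d_1D/\varepsilon^2)$, and learning all of $\widetilde{\mathcal E}$ costs $\Theta(\tau d_1D/\varepsilon)$. Corollary 1.4 beats both by a factor of up to $\sqrt\tau$. For $d_1=d_2=d$ it reads $\Theta(\min\{r^{3/2}d^2/\varepsilon,\ rd^2/\varepsilon^2\})$.

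**Corollary 1.5** (Priced missing inputs). *For $p\ge1$, the least cost $n+pw$ of diamond norm tomography with $n$ queries and weight $w$ is*

$$\Theta\!\left(\frac{rd_1d_2}{\varepsilon}\min\Big\{\sqrt{1+p(\tau-1)},\ \frac1\varepsilon\Big\}\right).$$

*Proof.* Put $y=w/(\alpha D)$ and $u=p(\tau-1)$, so that $pw=d_1D\,uy$. The minimum of $\varepsilon^{-2}(1+y)^{-1}+uy$ over $y\ge0$ is $\Theta(\min\{\varepsilon^{-2},\sqrt u/\varepsilon\})$. Add the first term of Theorem 1.2 and use $1\le\tau\le1+u$. ∎

At any finite price, this bound is continuous at $\tau=1$. The transition of [CO26] is abrupt because the limits $p\to\infty$ and $\tau\to1$ do not commute.

In Choi trace norm, the weight reduces the classical term by the same factor.

**Theorem 1.6** (Choi trace norm, Theorems 3.3 and 6.1 restated). *Let $\gamma=\min\{1,\tau-1,(\tau-1)^2d_2^2\}$. For every $w\ge0$, tomography to Choi trace norm error $\varepsilon$ with weight at most $w$ has query complexity*

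$$\Theta\!\left(\frac{d_1D}{\varepsilon}\min\Big\{\sqrt\tau,\frac1\varepsilon\Big\}+\frac{\gamma\,d_1D}{\varepsilon^2\,(1+w/(\alpha D))}\right).$$

| Weight | $1<\tau<4/3$ | $\tau\ge4/3$ |
|---|---|---|
| $w=0$ (known) | $\dfrac{d_1^2}{\varepsilon}+\dfrac{\gamma d_1^2}{\varepsilon^2}$ [CO26] | $\dfrac{d_1D}{\varepsilon^2}$ [MB26, CGO+26] |
| $w=y\,\alpha D$ | $\dfrac{d_1^2}{\varepsilon}+\dfrac{\gamma d_1^2}{\varepsilon^2(1+y)}$ | $\dfrac{d_1D}{\varepsilon^2}\Big(\min\{\varepsilon\sqrt\tau,1\}+\dfrac1{1+y}\Big)$ |
| unrestricted | $\dfrac{d_1^2}{\varepsilon}$ | $\dfrac{d_1D}{\varepsilon^2}\min\{\varepsilon\sqrt\tau,1\}$ |

*Table 1: Query complexity up to constant factors. For the diamond norm, set $\gamma=1$.*

### 1.2 Overview of techniques

Let $x=n/(d_1D)$ and $y=w/(\alpha D)$. Both bounds come from a product law: the image of $V$ can be located to within an angle of about $((1+x)(1+y))^{-1/2}$, and no better.

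**Upper bound.** We use a parallel covariant estimator whose probe favours the ordinary inputs through a positive contraction $T$. Two choices make its error law explicit. The amplitudes come from the Cauchy identity, and the output of $U$ is padded with unused dimensions. The outcome is then distributed as the image of a small random matrix under the Möbius map of the matrix ball that sends $0$ to $UT$. Up to a phase, it equals

$$U\big(T+(I-T^2)^{1/2}\,G\,(I-T^2)^{1/2}\big),\qquad \|G\|\le1,$$

with high probability. The factor on the left of $G$ shows why the missing inputs help. Putting weight on an input suppresses the error in the *output* direction of that input, for every column at once.

**Lower bound.** Following [CO26], we hide the basis of a subspace with a Haar-random mask. We also mask the basis of its complement, on which the missing inputs act. The final state of an algorithm is a polynomial in both blocks of columns, and we show that its mean degree in the second block *equals* the weight. The relevant representations are now tensor products, and hence reducible. A Schur lemma argument still bounds the comparison constant by a product of two dimension ratios, which gives the product law.

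To pass from subspaces to channels, we use the family of [CO26] near the boundary. For the remaining bounds we give a second family, analyzed by Urysohn's inequality.

### 1.3 Related work

**Quantum channel tomography.** The closest work is [CO26], which together with [MB26, CGO+26] settles $w=0$. We take from it the Haar mask, the reference-and-signal construction, the split into in-image and out-of-image errors, and the low-rank argument in Lemma 3.2. Its lower bound needs the missing inputs to be unavailable. The reduction from channels to dilations is due to [CGO+26, GMZ+25, YNU+25].

**Unitary and isometry tomography.** Parallel covariant estimators are developed in [CDS05, YRC20, YMM26]. Versions that are optimal in diamond norm appear in [HLY26, SH26], and the latter also uses determinants to design its probes. Our measurement is the one in [YMM26]; the difference lies in the probe and its analysis. Covariance on a bounded symmetric domain has been used in Gaussian state tomography [CGYZ26].

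**Forward access to a unitary dilation.** Chen [Che25] estimates one column of a $D$-dimensional unitary with $O(\min\{D^{3/2}/\varepsilon,D/\varepsilon^2\})$ forward queries by also probing the other columns. This is the case $d_1=r=1$ of our upper bound with unrestricted weight. The same expression is optimal for shadow estimation of unitaries [HLS+26]. Limits of forward access are studied in [TW25, Gol26, AYI+26]. We know of no earlier tomography bound in terms of the weight on the missing inputs.

**Interferometry and query weight.** Caves [Cav81] traced the shot noise of an interferometer to the vacuum in its unused port and proposed squeezing it. For one phase, this gives a Fisher information of order $n(1+w)$, where $n$ and $w$ count photons in the two ports [PS08, LC13]. Our results are a minimax counterpart for whole channels, with the dependence on all dimensions. Query weight is the query magnitude of [BBBV97]; see also [BY23].

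### 1.4 Discussion

The two ends of the environment play different roles. Receiving its output never changes the order of the query complexity, while controlling its input can change the scaling in $\varepsilon$. Adaptivity gives no advantage at any weight.

Our algorithm uses the missing inputs in superposition over query positions. We do not determine the complexity when $\mathcal E$ and $\widetilde{\mathcal E}$ are separate oracles whose calls are counted separately. Other open directions are a separate budget for each input, and gate-efficient implementations.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $|X\rangle\!\rangle$ for the vectorization of $X$. The distance $\operatorname{dist}(\mathcal E,\mathcal F)$ is either $\|\mathcal E-\mathcal F\|_\diamond$ or $d_1^{-1}\|C_{\mathcal E}-C_{\mathcal F}\|_1$, where $C_{\mathcal E}$ is the Choi operator. The second is at most the first. We set $\gamma=1$ for the first and $\gamma=\min\{1,\tau-1,(\tau-1)^2d_2^2\}$ for the second.

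For $X=\sum_eX_e\otimes|e\rangle$ with values in $\mathcal H_{\mathrm B}\otimes\mathcal H_{\mathrm{anc}}=\mathbb C^{d_2}\otimes\mathbb C^r$, let $A_X=\sum_e|X_e\rangle\!\rangle\langle e|$. As in [CO26, Section 2.1],

$$\operatorname{tr}(A_X^\dagger A_Y)=\operatorname{tr}(X^\dagger Y),\qquad A_X^\dagger A_X=(\operatorname{tr}_{\mathrm B}XX^\dagger)^{\mathrm T},\qquad \operatorname{rank}A_X\le d_2\operatorname{rank}X. \tag{1}$$

If $V$ is a Stinespring isometry of $\mathcal E$, then $C_{\mathcal E}=A_VA_V^\dagger$ and $\|A_V\|\le\sqrt{d_2}$.

### 2.2 Query access

Split $\mathbb C^D=\mathcal H_{\mathrm A}\oplus\mathcal H_{\mathrm M}$ into known subspaces of dimensions $d_1$ and $\alpha$, with projectors $\Pi_{\mathrm A}$ and $\Pi_{\mathrm M}$. The unknown is a unitary $U=(V\ \ N)$ from $\mathcal H_{\mathrm A}\oplus\mathcal H_{\mathrm M}$ to $\mathcal H_{\mathrm B}\otimes\mathcal H_{\mathrm{anc}}$. It defines

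$$\mathcal E(\rho)=\operatorname{tr}_{\mathrm{anc}}V\rho V^\dagger,\qquad \widetilde{\mathcal E}(\rho)=\operatorname{tr}_{\mathrm{anc}}U\rho U^\dagger .$$

**Definition 2.1** (Weight). Let $\rho_t$ be the state of the query register just before query $t$, averaged over all earlier randomness and outcomes. The *weight* of an $n$-query algorithm on a subspace with projector $\Pi$ is the maximum, over the allowed oracles, of $\sum_{t=1}^n\operatorname{tr}(\Pi\rho_t)$. Unless stated otherwise, $\Pi=\Pi_{\mathrm M}$.

A tomography algorithm must, for every $U$, output $\widehat{\mathcal E}$ with $\operatorname{dist}(\widehat{\mathcal E},\mathcal E)\le\varepsilon$ with probability at least $2/3$.

**Fact 2.2** (Random dilation [YNU+25, Theorem 3 and Figure 2(a)]). *There is a circuit that turns $n$ parallel queries to $\widetilde{\mathcal E}$ into $n$ parallel queries to $(I\otimes R)U$, for one common Haar-random $R\in\mathbb U_r$. Before the queries, it only permutes the $n$ input registers, controlled on an ancilla.*

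Permutations commute with the sum of $\Pi_{\mathrm M}$ over the $n$ registers. Hence this circuit preserves the weight.

### 2.3 Schur–Weyl duality

We use $(\mathbb C^k)^{\otimes\ell}\cong\bigoplus_{\lambda\vdash_k\ell}\mathcal P_\lambda\otimes\mathcal Q_\lambda^k$ and put $q_\lambda^k=\dim\mathcal Q_\lambda^k$. A linear map $X$ satisfies $X^{\otimes\ell}=\bigoplus_\lambda I_{\mathcal P_\lambda}\otimes X_\lambda$, and $X\mapsto X_\lambda$ respects products and adjoints.

For a $D\times D$ matrix with $\|X\|<1$ and $K\ge D$, the Cauchy identity [Mac95, I.(4.3)] gives

$$\sum_{\ell\ge0}\ \sum_{\lambda\vdash_D\ell}q_\lambda^K\operatorname{tr}X_\lambda=\det(I-X)^{-K}. \tag{2}$$

For $a,b\ge1$, $m=a+b$ and $\lambda\vdash_a\ell$, the proof of [CO26, Lemma 4.4] shows

$$\frac{q_\lambda^m}{q_\lambda^a}\le\Big(e+\frac{2e\ell}{am}\Big)^{ab}. \tag{3}$$

### 2.4 The matrix ball

**Fact 2.3** (Haar corners [FK07, Eq. (38)]). *If $m\ge a+b$, a $b\times a$ corner of a Haar unitary of size $m$ has density proportional to $\det(I-X^\dagger X)^{m-a-b}$ on the ball $\{\|X\|<1\}$.*

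**Fact 2.4** (Möbius maps [Hua63, Har74]). *For a $D\times D$ matrix with $\|Z\|<1$, the map*

$$\phi_Z(X)=Z+(I-ZZ^\dagger)^{1/2}X(I+Z^\dagger X)^{-1}(I-Z^\dagger Z)^{1/2}$$

*is a biholomorphism of the ball with inverse $\phi_{-Z}$. It preserves the measure $\det(I-X^\dagger X)^{-2D}\,dX$, and*

$$\det\big(I-\phi_{-Z}(X)^\dagger\phi_{-Z}(X)\big)=\frac{\det(I-Z^\dagger Z)\det(I-X^\dagger X)}{|\det(I-X^\dagger Z)|^2}.$$

Let $X_0$ be a $D\times D$ corner of a Haar unitary of size $K\ge2D$. By Fact 2.3, its density with respect to the invariant measure is proportional to $\det(I-X^\dagger X)^K$. So by Fact 2.4, the law of $\phi_Z(X_0)$ has density

$$\frac{\det(I-Z^\dagger Z)^K}{|\det(I-X^\dagger Z)|^{2K}} \tag{4}$$

with respect to the law of $X_0$.

## 3 Query upper bound

### 3.1 Error bounds for isometry tomography

Set $K=200D$. The following lemma is proved in Section 3.3.

**Lemma 3.1.** *Let $x\ge1$ and $y\ge0$. There is an algorithm that makes $\lceil10K(d_1x+\alpha y)\rceil$ parallel queries to $U=(V\ \ N)$, has weight at most $K\alpha y$, and outputs a matrix $\widetilde V$. With probability at least $2/3$, for some real $\theta$,*

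$$e^{-i\theta}\widetilde V=V+V\Delta_{\mathrm{in}}+N\Delta_{\mathrm{out}},\qquad \|\Delta_{\mathrm{in}}\|\le\frac1x,\qquad \|\Delta_{\mathrm{out}}\|\le\frac1{\sqrt{x(1+y)}}. \tag{5}$$

### 3.2 Channel tomography with bounded weight

**Lemma 3.2.** *Suppose (5) holds and $x\ge8$. Then $\widehat V=\widetilde V(\widetilde V^\dagger\widetilde V)^{-1/2}$ is an isometry, and its channel $\widehat{\mathcal E}$ satisfies, in both metrics,*

$$\operatorname{dist}(\widehat{\mathcal E},\mathcal E)\le\frac{20}x+2\sqrt{\frac{\gamma}{x(1+y)}} .$$

*Proof.* The phase does not affect the channel, so take $\theta=0$. Since $V^\dagger N=0$,

$$\widetilde V^\dagger\widetilde V=(I+\Delta_{\mathrm{in}})^\dagger(I+\Delta_{\mathrm{in}})+\Delta_{\mathrm{out}}^\dagger\Delta_{\mathrm{out}}.$$

This is within $4/x<1$ of $I$. Hence $\widehat V$ is defined and $\|\widehat V-\widetilde V\|\le4/x$. We may therefore write

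$$\Delta:=\widehat V-V=N\Delta_{\mathrm{out}}+R,\qquad \|R\|\le5/x.$$

The diamond distance is at most $2\|\Delta\|$, which proves the first case.

For the Choi trace norm, expand

$$C_{\widehat{\mathcal E}}-C_{\mathcal E}=A_VA_\Delta^\dagger+A_\Delta A_V^\dagger+A_\Delta A_\Delta^\dagger.$$

By (1), we have $\|A_VA_R^\dagger\|_1\le\|V\|_{\mathrm F}\|R\|_{\mathrm F}\le5d_1/x$. Also $\|A_\Delta A_\Delta^\dagger\|_1\le d_1\|\Delta\|^2\le9d_1/x$.

For the remaining term, use either $\|A_V\|_{\mathrm F}=\sqrt{d_1}$, or $\|A_V\|\le\sqrt{d_2}$ together with $\operatorname{rank}A_{N\Delta_{\mathrm{out}}}\le\alpha d_2$. As $\Delta_{\mathrm{out}}$ is an $\alpha\times d_1$ matrix,

$$\|A_VA_{N\Delta_{\mathrm{out}}}^\dagger\|_1^2\le\min\{d_1,\alpha d_2^2\}\cdot\min\{\alpha,d_1\}\,\|\Delta_{\mathrm{out}}\|^2\le\gamma d_1^2\|\Delta_{\mathrm{out}}\|^2 .$$

Add the terms and divide by $d_1$. ∎

**Theorem 3.3.** *Let $0<\varepsilon\le1$, $w\ge0$ and $\sigma=\min\{\sqrt\tau,1/\varepsilon\}$. There is a tomography algorithm of weight at most $w$ that makes*

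$$O\!\left(\frac{\sigma d_1D}{\varepsilon}+\frac{\gamma\,d_1D}{\varepsilon^2(1+w/(\alpha D))}\right)$$

*parallel queries to $\widetilde{\mathcal E}$.*

*Proof.* If $\varepsilon\sqrt\tau\ge1$, put $y=0$. Otherwise put $y=\min\{w/(K\alpha),\ 1/(\varepsilon\sqrt\tau)\}$. Let

$$x=\frac{40}\varepsilon+\frac{16\gamma}{\varepsilon^2(1+y)} .$$

Run the algorithm of Lemma 3.1 through Fact 2.2. Every unitary $(I\otimes R)U$ defines the same channel $\mathcal E$. So Lemma 3.2 gives error at most $\varepsilon$ with probability at least $2/3$. The weight is at most $K\alpha y\le w$.

In each case of the definition of $y$,

$$\alpha y\le\frac{\sigma d_1}\varepsilon,\qquad \frac1{1+y}\le\varepsilon\sigma+\frac{200}{1+w/(\alpha D)} .$$

Since $\gamma\le1\le\sigma$, the number of queries $O(D(d_1x+\alpha y))$ is as claimed. ∎

### 3.3 Proof of Lemma 3.1

**The algorithm.** Define

$$T=\sqrt{\tfrac x{1+x}}\,\Pi_{\mathrm A}+\sqrt{\tfrac y{1+y}}\,\Pi_{\mathrm M},\qquad S=(I-T^2)^{1/2}.$$

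Fix an isometry $J:\mathbb C^D\to\mathbb C^K$ and unit vectors $|\bot_\lambda\rangle\in\mathcal P_\lambda\otimes\mathcal P_\lambda$. In $(\mathbb C^D)^{\otimes\ell}\otimes(\mathbb C^D)^{\otimes\ell}$, let

$$|\psi_\ell\rangle=\det(I-T^2)^{K/2}\bigoplus_{\lambda\vdash_D\ell}\sqrt{q_\lambda^K}\ |\bot_\lambda\rangle\otimes|T_\lambda\rangle\!\rangle .$$

By (2), $\sum_{\ell\ge0}\|\psi_\ell\|^2=1$. We first describe the algorithm with a random number of queries.

1. Sample $\ell$ with probability $\|\psi_\ell\|^2$, and prepare $|\psi_\ell\rangle/\|\psi_\ell\|$.
2. Apply $(JU)^{\otimes\ell}$ to the first half. This replaces $T_\lambda$ by $(JUT)_\lambda$.
3. Perform the POVM with density $|\zeta_Y\rangle\langle\zeta_Y|$ with respect to a Haar isometry $Y:\mathbb C^D\to\mathbb C^K$, where
$$|\zeta_Y\rangle=\bigoplus_{\lambda\vdash_D\ell}\sqrt{q_\lambda^K}\ |\bot_\lambda\rangle\otimes|Y_\lambda\rangle\!\rangle .$$
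4. Put $X=J^\dagger Y$, and output $\widetilde V=\sqrt{(1+x)/x}\ X|_{\mathcal H_{\mathrm A}}$.

By Schur's lemma, $\mathbb E_Y|\zeta_Y\rangle\langle\zeta_Y|=\bigoplus_\lambda|\bot_\lambda\rangle\langle\bot_\lambda|\otimes I\otimes I$. This projector contains the measured state, so step 3 is a valid measurement.

**The law of the outcome.** Put $Z=UT$. The pair $(\ell,Y)$ has density $|f_\ell(X^\dagger Z)|^2$, where

$$f_\ell(M)=\det(I-T^2)^{K/2}\sum_{\lambda\vdash_D\ell}q_\lambda^K\operatorname{tr}M_\lambda .$$

The polynomial $f_\ell$ is homogeneous of degree $\ell$. By Parseval's identity and (2), with $\theta$ uniform in $[0,2\pi)$,

$$\sum_\ell|f_\ell(X^\dagger Z)|^2=\mathbb E_\theta\,\frac{\det(I-Z^\dagger Z)^K}{|\det(I-e^{i\theta}X^\dagger Z)|^{2K}} .$$

For Haar $Y$, the matrix $J^\dagger Y$ is a Haar corner $X_0$. Comparing with (4), the outcome $X$ has exactly the law of $\phi_{e^{i\theta}Z}(X_0)$, with $\theta$ and $X_0$ independent. Since $(I-ZZ^\dagger)^{1/2}=USU^\dagger$, we may write

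$$X=e^{i\theta}U(T+SGS),\qquad G=e^{-i\theta}U^\dagger X_0\big(I+e^{-i\theta}Z^\dagger X_0\big)^{-1}. \tag{6}$$

**Bounding the error.** For unit vectors $u,v$, the variable $|u^\dagger X_0v|^2$ has law $\mathrm{Beta}(1,K-1)$. Take a $1/4$-net of the unit sphere of $\mathbb C^D$ with at most $9^{2D}$ points. Then $\|X_0\|\le2\max|u^\dagger X_0v|$ over pairs from the net [Ver18, Section 4.4]. Hence

$$\mathbb P[\|X_0\|>1/2]\le9^{4D}(15/16)^{K-1}\le e^{-4D}.$$

When $\|X_0\|\le1/2$, we have $\|G\|\le1$. Restricting (6) to $\mathcal H_{\mathrm A}$ then gives (5), with

$$\Delta_{\mathrm{in}}=\frac{\Pi_{\mathrm A}G\Pi_{\mathrm A}}{\sqrt{x(1+x)}},\qquad \Delta_{\mathrm{out}}=\frac{\Pi_{\mathrm M}G\Pi_{\mathrm A}}{\sqrt{x(1+y)}} .$$

**Bounding the weight and the number of queries.** Let $\Pi$ be $\Pi_{\mathrm M}$ or $I$, and let $\nu$ count the query registers that lie in the image of $\Pi$. For $0<z\le1$, the operator $z^\nu$ is $(z^\Pi)^{\otimes\ell}$. So (2) gives

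$$\mathbb E\,z^\nu=\frac{\det(I-T^2)^K}{\det(I-z^\Pi T^2)^K}.$$

Differentiating at $z=1$ yields $\mathbb E\,\nu=K\operatorname{tr}\big(\Pi T^2(I-T^2)^{-1}\big)$. Thus the weight is $K\alpha y$, and $\mathbb E\,\ell=K(d_1x+\alpha y)$.

Let $n=\lceil10\,\mathbb E\,\ell\rceil$. If $\ell>n$, give up before making any query. In all cases, pad to exactly $n$ queries with a fixed input from $\mathcal H_{\mathrm A}$. This does not increase the weight. By Markov's inequality, the total failure probability is at most $1/10+e^{-4D}<1/3$. ∎

## 4 Hardness of locating a subspace

Let $a,b\ge1$ and $m=a+b\le D$. Fix an orthogonal decomposition $\mathbb C^D=\mathbb C^a\oplus\mathbb C^b\oplus\mathbb C^{D-m}$ of the input. We call the first two summands the *first block* and the *second block*. Fix also a subspace $\mathcal K\cong\mathbb C^m$ of the output, and an isometry $U_0$ from $\mathbb C^{D-m}$ onto $\mathcal K^\perp$.

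For $W=(W_1\ \ W_2)\in\mathbb U_m$, with $a$ and $b$ columns respectively, put

$$U_W=(W_1\ \ W_2\ \ U_0),\qquad P_W=W_1W_1^\dagger .$$

Let $\mu$ be the law of $P_W$ for Haar $W$.

**Problem 4.1** (Locating a subspace with two Haar masks). Given queries to $U_W$ for a Haar-random $W$, output a set $\mathcal S$ of projectors with $\mu(\mathcal S)\le\eta^{2ab}$. The algorithm succeeds if $P_W\in\mathcal S$.

**Theorem 4.2** (Product law). *Suppose an adaptive algorithm makes $n$ queries, has weight at most $w$ on the second block, and solves Problem 4.1 with probability at least $1/3$. Then*

$$\Big(1+\frac n{am}\Big)\Big(1+\frac w{bm}\Big)\ge\frac1{15000\,\eta^2}.$$

*Proof.* Purify the algorithm, so that it alternates fixed isometries with queries and ends with one measurement. Its final state $\psi(W)$ is a vector-valued polynomial of degree at most $n$ in the entries of $W$. Let $\psi_k$ be the part that is homogeneous of degree $k$ in $W_2$. These parts are orthogonal in $L^2(\mathbb U_m)$, because Haar measure is invariant under $W_2\mapsto e^{i\theta}W_2$.

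This substitution multiplies each query on the right by $e^{i\theta\Pi_2}$, where $\Pi_2$ projects onto the second block. Differentiate $\psi$ at $\theta=0$ by the product rule, and take the inner product with $\psi(W)$. Since all operations are isometries, we obtain

$$\sum_kk\,\langle\psi(W)|\psi_k(W)\rangle=\sum_{t=1}^n\operatorname{tr}(\Pi_2\rho_t)\le w .$$

Averaging over $W$ gives $\sum_kk\,\mathbb E\|\psi_k\|^2\le w$. Therefore $\psi'=\sum_{k\le100w}\psi_k$ satisfies

$$\mathbb E\|\psi-\psi'\|^2\le1/100,\qquad \mathbb E\|\psi'\|^2\le1.$$

Let $g$ be Haar in $\mathbb U_a\times\mathbb U_b$, and define

$$\Gamma_W=\mathbb E_g|\psi'(Wg)\rangle\langle\psi'(Wg)|,\qquad \Gamma=\mathbb E_W\Gamma_W.$$

Apply Lemma 4.3 below to $\langle v|\psi'\rangle$ for every vector $v$. This gives $\Gamma_W\preceq L\Gamma$ with

$$L=\Big[e^2\Big(1+\frac{2n}{am}\Big)\Big(1+\frac{200w}{bm}\Big)\Big]^{ab}.$$

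Let $\mathsf M(P)$ be the measurement operator of the event $P\in\mathcal S$. Every output set has measure at most $\eta^{2ab}$, so $\mathbb E_{P\sim\mu}\mathsf M(P)\preceq\eta^{2ab}I$ by Fubini's theorem. Since $P_{Wg}=P_W$,

$$\mathbb E_W\langle\psi'(W)|\mathsf M(P_W)|\psi'(W)\rangle=\mathbb E_W\operatorname{tr}(\mathsf M(P_W)\Gamma_W)\le L\eta^{2ab}.$$

The triangle inequality in $L^2$ now gives

$$\sqrt{1/3}\le\sqrt{L\eta^{2ab}}+1/10 .$$

Thus $L\eta^{2ab}\ge1/5$. Take $ab$-th roots and use $2000e^2<15000$. ∎

### 4.1 Technical lemma

**Lemma 4.3.** *Let $f$ be a scalar polynomial of degree at most $n_1$ in $W_1$ and at most $n_2$ in $W_2$. For every $W\in\mathbb U_m$,*

$$\mathbb E_{g\sim\mathbb U_a\times\mathbb U_b}|f(Wg)|^2\le\Big[e^2\Big(1+\frac{2n_1}{am}\Big)\Big(1+\frac{2n_2}{bm}\Big)\Big]^{ab}\ \mathbb E_{W'\sim\mathbb U_m}|f(W')|^2 .$$

*Proof.* Let $\lambda$ have at most $a$ rows and at most $n_1$ boxes. Let $\kappa$ have at most $b$ rows and at most $n_2$ boxes. Consider the isometry

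$$\Phi_{\lambda\kappa}(W)=(W_1)_\lambda\otimes(W_2)_\kappa:\ \mathcal Q_\lambda^a\otimes\mathcal Q_\kappa^b\to\mathcal Q_\lambda^m\otimes\mathcal Q_\kappa^m ,$$

and let $\Pi_{\lambda\kappa}(W)$ project onto its image. By Schur–Weyl duality, $f=\sum_{\lambda,\kappa}\operatorname{tr}(B_{\lambda\kappa}^\dagger\Phi_{\lambda\kappa})$ for some matrices $B_{\lambda\kappa}$.

The spaces $\mathcal Q_\lambda^a\otimes\mathcal Q_\kappa^b$ are inequivalent irreducible representations of $\mathbb U_a\times\mathbb U_b$. So Schur orthogonality gives

$$\mathbb E_g|f(Wg)|^2=\sum_{\lambda,\kappa}\frac{\operatorname{tr}\big(B_{\lambda\kappa}^\dagger\Pi_{\lambda\kappa}(W)B_{\lambda\kappa}\big)}{q_\lambda^aq_\kappa^b}. \tag{7}$$

Averaging (7) over $W$ gives $\mathbb E|f|^2$. By (3), it therefore suffices to prove

$$\Pi(W)\preceq\frac{q_\lambda^m\,q_\kappa^m}{q_\lambda^a\,q_\kappa^b}\ \overline\Pi,\qquad \overline\Pi:=\mathbb E_{W'}\Pi(W'), \tag{8}$$

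where we have dropped the subscripts.

The operator $\overline\Pi$ need not be scalar, but it commutes with $\mathbb U_m$. By continuity, its support contains the image of every $\Phi(W)$. Let $\overline\Pi^{+}$ be its pseudoinverse.

Left multiplication of $W$ shows that $\Phi(W)^\dagger\overline\Pi^{+}\Phi(W)$ does not depend on $W$. Right multiplication then shows that it commutes with $\mathbb U_a\times\mathbb U_b$. By Schur's lemma, it equals $\xi I$ for a scalar $\xi$. Taking the trace and averaging over $W$,

$$\xi\,q_\lambda^aq_\kappa^b=\operatorname{tr}(\overline\Pi^{+}\overline\Pi)\le q_\lambda^mq_\kappa^m .$$

Finally, $\|(\overline\Pi^{+})^{1/2}\Phi(W)\|^2=\xi$ implies $\Pi(W)\preceq\xi\overline\Pi$. This proves (8). ∎

## 5 Hard families of quantum channels

For a family $U_W$ as in Section 4, let $\mathcal E_W$ be the channel obtained by restricting to $\mathcal H_{\mathrm A}$ and discarding the environment. Call the family *$\eta$-resolving* if there is a closed set $\mathcal G$ with $\mu(\mathcal G)\ge1/2$ such that

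$$\mu\{P_W:\ \operatorname{dist}(\mathcal E_W,\mathcal E_{W'})\le2\varepsilon\}\le\eta^{2ab}\qquad\text{whenever }P_{W'}\in\mathcal G .$$

**Lemma 5.1.** *For an $\eta$-resolving family, a tomography algorithm solves Problem 4.1 with probability at least $1/3$.*

*Proof.* Output $\mathcal S=\mathcal G\cap\{P_W:\operatorname{dist}(\widehat{\mathcal E},\mathcal E_W)\le\varepsilon\}$. If this set is nonempty, the triangle inequality gives $\mu(\mathcal S)\le\eta^{2ab}$. It contains the true projector with probability at least $\frac23\mu(\mathcal G)\ge\frac13$. ∎

### 5.1 A family with a large second block

Let $d_0=\lceil d_1/2\rceil$ and $r'=\min\{r,d_0d_2\}$. Either $r'=r$, or $r'\ge r/2$ and $r'd_2\ge2d_1$.

**The reference.** We need an isometry $F:\mathbb C^{d_0}\to\mathbb C^{d_2}\otimes\mathbb C^{r'}$ with

$$\operatorname{tr}_{\mathrm B}FF^\dagger\succeq\lambda_0I_{r'},\qquad \lambda_0=\frac{d_0}{2r'} . \tag{9}$$

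This is the balanced reference used in [CO26]. We recall a construction.

- If $r'\le d_0$, take distinct product basis vectors as columns, using each environment label at least $\lfloor d_0/r'\rfloor$ times.
- If $r'>d_0$, split the environment labels into $d_0$ nonempty groups of size at most $\lceil r'/d_0\rceil\le d_2$. For each group, take a column that maximally entangles it with $\mathcal H_{\mathrm B}$.

**The blocks.** Let $U_W$ act as $F$ on $d_0$ of the ordinary inputs. Let $\mathcal K$ be the orthogonal complement of $\operatorname{im}F$ in $\mathbb C^{d_2}\otimes\mathbb C^{r'}$. The two blocks together consist of the other $d_1-d_0$ ordinary inputs and $r'd_2-d_1$ missing inputs. Any remaining inputs are mapped in a fixed way.

The first block consists of $a$ ordinary inputs, where $a$ is chosen as follows.

- If $\tau\ge4/3$, take $a=\lfloor d_1/2\rfloor$. The second block then lies in $\mathcal H_{\mathrm M}$, and $b=r'd_2-d_1\ge D/4$.
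- If $1<\tau<4/3$, then $d_1\ge4$ and $r'=r$. Take $a=\lfloor d_1/4\rfloor$, so that $b\ge d_1/4$.

In both cases,

$$a\ge d_1/7,\qquad D/6\le b\le m\le D,\qquad d_2a+r'\le d_1d_2 . \tag{10}$$

**Lemma 5.2.** *This family is $600\varepsilon$-resolving in both metrics.*

*Proof.* It suffices to treat the Choi trace norm. We let $\mathcal G$ contain all projectors. Fix $W'$ and suppose $\operatorname{dist}(\mathcal E_W,\mathcal E_{W'})\le2\varepsilon$. All reshapings below use the environment $\mathbb C^{r'}$.

The block of $C_{\mathcal E_W}-C_{\mathcal E_{W'}}$ between the reference inputs and the first block is $A_FA_{W_1-W_1'}^\dagger$. By (1) and (9), $A_F^\dagger A_F\succeq\lambda_0I$. Hence

$$\|A_{W_1-W_1'}\|_1\le t:=\frac{2\varepsilon d_1}{\sqrt{\lambda_0}},\qquad t^2\le16\varepsilon^2d_1r .$$

Define a norm on $\mathbb C^{b\times a}$ by $h(Y)=\|A_{W_2'Y}\|$, and let

$$\mathcal C=\{\Xi:\ \operatorname{Re}\operatorname{tr}(Y^\dagger\Xi)\le h(Y)\text{ for all }Y\}$$

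be the convex body with support function $h$. Put $\Xi=W_2'^\dagger W_1$. Since $W_2'^\dagger W_1'=0$,

$$|\operatorname{tr}(Y^\dagger\Xi)|=\big|\operatorname{tr}\big(A_{W_2'Y}^\dagger A_{W_1-W_1'}\big)\big|\le t\,h(Y).$$

Thus $\Xi\in t\mathcal C$. Also $h(Yg)=h(Y)$ for $g\in\mathbb U_a$, so the event $\Xi\in t\mathcal C$ depends only on $P_W$. It remains to bound its probability for Haar $W$.

By Fact 2.3, $\Xi$ is uniform on the operator norm unit ball $\mathcal B_{\mathrm{op}}$. Let $\mathcal B_{\mathrm F}$ be the Frobenius unit ball, and let $G\in\mathbb C^{b\times a}$ be a standard complex Gaussian matrix. Urysohn's inequality [Pis89, Chapter 1] and the volume estimate in the proof of [CO26, Lemma 5.14] give, respectively,

$$\frac{\operatorname{Vol}\mathcal C}{\operatorname{Vol}\mathcal B_{\mathrm F}}\le\Big(\frac{\mathbb E\,h(G)}{\mathbb E\|G\|_{\mathrm F}}\Big)^{2ab},\qquad \frac{\operatorname{Vol}\mathcal B_{\mathrm F}}{\operatorname{Vol}\mathcal B_{\mathrm{op}}}\le\Big(\frac{em}{2ab}\Big)^{ab}.$$

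The matrix $A_{W_2'G}$ has size $d_2a\times r'$. It is a centered circular Gaussian with covariance at most $I$. As in the proof of [CO26, Lemma 5.5], comparison with a matrix of independent entries gives $\mathbb E\,h(G)\le2\sqrt{d_2a+r'}$. Moreover, $\mathbb E\|G\|_{\mathrm F}\ge\sqrt{ab}\,\mathbb E|G_{11}|\ge\sqrt{ab/2}$.

Combining these bounds with (10),

$$\mathbb P[\Xi\in t\mathcal C]^{1/(ab)}\le\frac{4e\,t^2m\,(d_2a+r')}{a^2b^2}\le64e\,\varepsilon^2\,\frac{d_1^2D^2}{a^2b^2}\le(600\varepsilon)^2 .\qquad∎$$

### 5.2 The near-boundary family

Let $1<\tau<4/3$. We use the family of [CO26, Section 5.1], completed to a unitary. Its first block consists of $a=\lfloor d_1/2\rfloor$ ordinary inputs. Its second block is all of $\mathcal H_{\mathrm M}$, so $b=\alpha\le a$. The other ordinary inputs are mapped by a balanced reference $F$, and $\mathcal K=(\operatorname{im}F)^\perp$.

**Fact 5.3** ([CO26, Lemmas 5.3, 5.8, 5.9 and 5.14]). *There is a compact set $\mathcal G$ with $\mu(\mathcal G)\ge1/2$ such that, for all $W$ and all $W'$ with $P_{W'}\in\mathcal G$,*

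$$\|\mathcal E_W-\mathcal E_{W'}\|_\diamond\ge\frac{\|P_W-P_{W'}\|}{\sqrt8},$$

$$\frac{\|C_{\mathcal E_W}-C_{\mathcal E_{W'}}\|_1}{d_1}\ge\frac{\sqrt{\min\{\alpha d_1,\alpha^2d_2^2\}}}{4\sqrt{450}\ \alpha d_1}\,\|P_W-P_{W'}\|_1 .$$

*Moreover, $\mu\{P:\|P-P'\|_1\le s\}\le\big(ems/(4ab)\big)^{2ab}$ for every $P'$ and $s\ge0$.*

**Lemma 5.4.** *This family is $(240\varepsilon/\sqrt\gamma)$-resolving in both metrics.*

*Proof.* The operator $P_W-P_{W'}$ has rank at most $2\alpha$. So Fact 5.3 gives, in both metrics,

$$\operatorname{dist}(\mathcal E_W,\mathcal E_{W'})\ge\frac{\sqrt\gamma}{85\alpha}\|P_W-P_{W'}\|_1 .$$

Apply the ball estimate with $s=170\alpha\varepsilon/\sqrt\gamma$, and use $m\le2a$ and $85e<240$. ∎

## 6 Query lower bounds

**Theorem 6.1.** *There are universal constants $c_0,\varepsilon_0>0$ with the following property. Let $d_1,d_2\ge2$, $r\le d_1d_2$, $\tau>1$ and $0<\varepsilon\le\varepsilon_0$. Every tomography algorithm that makes $n$ adaptive queries to $\widetilde{\mathcal E}$, or even to $U$, with weight at most $w$ satisfies*

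$$n\ge c_0\left(\frac{d_1D}{\varepsilon}\min\Big\{\sqrt\tau,\frac1\varepsilon\Big\}+\frac{\gamma\,d_1D}{\varepsilon^2(1+w/(\alpha D))}\right).$$

*Proof.* A query to $U$ simulates a query to $\widetilde{\mathcal E}$, so we consider queries to $U$. The weight on any subspace is at most $n$. Put

$$x=\frac n{d_1D},\qquad y=\frac{\min\{w,n\}}{\alpha D}\le\frac x{\tau-1} .$$

We apply Lemma 5.1 and Theorem 4.2 to the families of Section 5. Below, $c$ denotes a positive universal constant that may change from line to line.

*Away from the boundary: $\tau\ge4/3$.* Use Lemma 5.2. The second block lies in $\mathcal H_{\mathrm M}$. By (10), $am\ge d_1D/42$ and $bm\ge\alpha D/36$. Hence

$$(1+x)(1+y)\ge c/\varepsilon^2 .$$

Since $y\le3x$, this forces $x\ge1$ when $\varepsilon_0$ is small enough. Therefore $x(1+y)\ge c/\varepsilon^2$.

As $y\le w/(\alpha D)$ and $\gamma\le1$, this gives the second term of the bound. As $y\le4x/\tau$, it also gives $x+4x^2/\tau\ge c/\varepsilon^2$. Thus $x\ge c\min\{1/\varepsilon^2,\sqrt\tau/\varepsilon\}$, which is the first term.

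*Near the boundary: $1<\tau<4/3$.* First use Lemma 5.2, bounding the weight on the second block by $n$. By (10),

$$(1+42x)(1+36x)\ge c/\varepsilon^2 .$$

For small enough $\varepsilon_0$, we get $x\ge c/\varepsilon\ge1$. This is the first term.

Next use Lemma 5.4. In that family $a\ge d_1/3$, $b=\alpha$ and $m\ge D/2$, so

$$(1+6x)(1+2y)\ge c\gamma/\varepsilon^2 .$$

Since $x\ge1$, we conclude that $x(1+y)\ge c\gamma/\varepsilon^2$. This is the second term.

In each regime, $n$ is at least a constant times each of the two terms, and hence at least a constant times their sum. ∎
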